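# Square-Root Sampling Is Optimal for Reduced Variance Table Methods on Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how a data buffer should be sampled by a reduced variance method that stores past gradients. The objective is an average of $n$ nonconvex functions with smoothness constants $L_1,\dots,L_n$. For single-sample SAGA with arbitrary sampling probabilities $p_i$, we show that the largest safe stepsize is, up to universal constants,
$$n\Big(\sum_i L_i\Big)^{-1/3}\Big(\sum_i L_i^2/p_i^3\Big)^{-1/3}.$$
Below this threshold, the gradients vanish at a sublinear rate. Above it, there is a smooth, lower bounded problem in at most $n+1$ variables on which, with high probability, the objective tends to $+\infty$ and no iterate is nearly stationary. The threshold is maximized by $p_i\propto\sqrt{L_i}$. We also prove that the resulting method is optimal, within a constant factor, among all unbiased table methods, whatever their batch size, sampling probabilities and refresh rule. In particular, it is faster by a factor of order up to $n^{2/3}$ than loopless SVRG with any importance sampling.

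**KEYWORDS:** Reduced Variance Stochastic Optimization, SAGA, Importance Sampling, Lower Bounds

## 1 INTRODUCTION

Training a value function on a buffer of stored transitions leads to a nonconvex finite-sum problem. Methods such as SAGA [2] solve these problems with a constant stepsize by correcting each stochastic gradient with a table of past gradients. When some data points have much more curvature than others, they should be sampled more often. However, sampling also refreshes the table, so favoring some points makes the entries of the others stale.

Gao, Hajinezhad, Zhang, Kantaros and Zavlanos [1] use such a method for deep Q-learning under temporal logic specifications. They insist on a single nonuniform sample that serves both the step and the table. Their analysis, like that of NESTT [3], leads to probabilities $p_i\propto\sqrt{L_i}$ and a stepsize proportional to $(\sum_i\sqrt{L_i})^{-2}$. Other work on nonconvex sums recommends $p_i\propto L_i$ [4, 5]. Both rules come from optimizing upper bounds. We ask whether the square root is an artifact of a proof or a property of the algorithm.

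We show that it is a property of the algorithm, although the stepsize used with it has been too small. First, we find the largest safe stepsize, up to universal constants, for every smoothness profile and every sampling distribution (Theorems 4.2 and 4.6). Second, we show that square-root sampling with this stepsize cannot be improved by minibatches, by a second sample, or by separate refresh probabilities (Theorem 4.4). The divergence proof uses a ratchet, a mechanism borrowed from the physics of Brownian motors [6]. Descent along one coordinate makes the table stale, and the resulting corrections throw the other coordinates up staircases.

The closest convergence results are [3, 4, 7, 8]. For equal constants, the factor $n^{2/3}L$ is obtained in [7] for a two-sample SAGA; see also [8]. With $\bar L=\frac1n\sum_iL_i$, importance sampling improves this to $n^{2/3}\bar L$ [4], whereas [3] obtains $(\sum_i\sqrt{L_i})^2/n$. Up to a universal constant, our factor is never larger than either, and it can be polynomially smaller than both. The interplay of sampling and refresh frequencies is studied for strongly convex problems in [9].

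Recursive estimators such as SPIDER [10] and PAGE [11] are biased and lie outside the class considered here. With importance sampling, PAGE has the factor $\sqrt n\,\bar L$ [5], which for equal constants is optimal among all algorithms [12]. Such oracle bounds do not identify the stepsize limit or the best sampling of SAGA. For unequal constants, our factor can be polynomially smaller than $\sqrt n\,\bar L$ as well.

Section 2 defines the problem and Section 3 states the algorithm. Section 4 contains the main results, and Section 5 evaluates them on two profiles.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

### 2.1 Finite Sums

As in the convergence analysis of [1], we consider the minimization of $g=\frac1n\sum_{i=1}^ng_i$ over $\mathbb R^d$, starting from $x_0$. The numbers $L_1,\dots,L_n>0$ are fixed.

**Assumptions A.**

A1. Each $\nabla g_i$ is $L_i$-Lipschitz.

A2. The gap $\Delta=g(x_0)-\inf g$ is finite.

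An *instance* is a choice of $d$, $g_1,\dots,g_n$ and $x_0$ that satisfies Assumptions A.

### 2.2 Table Methods

The following class is a nonuniform version of the memorization algorithms of [13].

**Definition 2.1 (Table Method).** Fix a stepsize $\alpha>0$, a batch size $b\ge1$ and a positive probability vector $p$. At step $t$, the method draws independent indices $i_t^1,\dots,i_t^b$ from $p$, together with a set $J_t\subseteq\{1,\dots,n\}$. The set may depend on the indices in any way, provided that $q_j=\mathbb P(j\in J_t)>0$ for all $j$. The draws at different steps are i.i.d. Starting from $y_{j,0}=x_0$, the method sets
$$x_{t+1}=x_t-\frac\alpha n\Big[\sum_j\nabla g_j(y_{j,t})+\frac1b\sum_{k=1}^b\frac{\nabla g_{i_t^k}(x_t)-\nabla g_{i_t^k}(y_{i_t^k,t})}{p_{i_t^k}}\Big],\tag{1}$$
with $y_{j,t+1}=x_t$ for $j\in J_t$ and $y_{j,t+1}=y_{j,t}$ otherwise. Each step is charged $N=b+\sum_jq_j$ gradient evaluations.

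The method of [1], called NU-SAGA, has $b=1$ and $J_t=\{i_t\}$. The two-sample SAGA of [7] and loopless SVRG [13, 14] have *uniform refresh*, meaning that $q_1=\dots=q_n$.

**Definition 2.2 (Work Constant).** The work constant of a table method is
$$W=N\,\sup\frac1\Delta\sum_{t\ge0}\mathbb E\|\nabla g(x_t)\|^2,$$
where the supremum is over all instances with $\Delta>0$.

Equivalently, $W$ is the smallest number such that $\mathbb E\|\nabla g(x_u)\|^2\le W\Delta/(NT)$ for all instances and all $T$, where $u$ is uniform on $\{0,\dots,T-1\}$. This is the form of guarantee given in [1, 3, 4, 7].

### 2.3 Problem Definition

**Problem 1.** Given $L_1,\dots,L_n$, find for each $p$ the largest stepsize at which NU-SAGA drives the gradient to zero on every instance. Moreover, find a table method with the smallest work constant.

We solve both parts up to universal constants.

## 3 PROPOSED ALGORITHM

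Define
$$K(p)=\frac1n\Big(\sum_iL_i\Big)^{1/3}\Big(\sum_i\frac{L_i^2}{p_i^3}\Big)^{1/3},\qquad K_*=\frac1n\Big(\sum_iL_i\Big)^{1/3}\Big(\sum_i\sqrt{L_i}\Big)^{4/3}.$$
For any index set $I$ and any positive probability vector $r$, Hölder's inequality applied to $\sqrt{L_i}=(L_i^2/r_i^3)^{1/4}r_i^{3/4}$ gives
$$\sum_{i\in I}\frac{L_i^2}{r_i^3}\ge\Big(\sum_{i\in I}\sqrt{L_i}\Big)^4.\tag{2}$$
Hence $K(p)\ge K_*$, with equality exactly when $p_i\propto\sqrt{L_i}$.

**Algorithm 1.** Run NU-SAGA with $p_i=\sqrt{L_i}/\sum_j\sqrt{L_j}$ and $\alpha=1/(5K_*)$.

Only the stepsize is new. To compare it with earlier ones, let $K_0=(\sum_i\sqrt{L_i})^2/n$ be the factor of [3]. Since $K_*=\bar L^{1/3}K_0^{2/3}$ and $\bar L\le K_0\le n\bar L$, we have
$$K_*\le\min\{K_0,\;n^{2/3}\bar L\}.$$

## 4 CONVERGENCE ANALYSIS

We absorb the stepsize into the functions by setting
$$f_i=\frac\alpha ng_i,\quad f=\sum_if_i=\alpha g,\quad \ell_i=\frac{\alpha L_i}n,\quad \ell=\sum_i\ell_i,\quad S_k=\sum_i\frac{\ell_i^2}{p_i^k}.$$
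Then $(\alpha K(p))^3=\ell S_3$. We write $\mathbb E_t$ for expectation given the draws before step $t$. The step $H_t=x_t-x_{t+1}$ satisfies $\mathbb E_tH_t=\nabla f(x_t)$.

### 4.1 Convergence Below the Threshold

We use a weighted version of the potential function of [7].

**Lemma 4.1.** *Run NU-SAGA with $\alpha K(p)\le1/5$, and let*
$$\Lambda_t=f(x_t)+2\ell\sum_j\frac{\ell_j^2}{p_j^2}\|x_t-y_{j,t}\|^2.$$
*Then $\mathbb E_t\Lambda_{t+1}\le\Lambda_t-\frac34\|\nabla f(x_t)\|^2$.*

The proof is in Appendix A.

**Theorem 4.2.** *If $\alpha\le1/(5K(p))$, then on every instance NU-SAGA satisfies*
$$\sum_{t\ge0}\mathbb E\|\nabla g(x_t)\|^2\le\frac{4\Delta}{3\alpha},$$
*and $\nabla g(x_t)\to0$ almost surely. In particular, Algorithm 1 has $W\le14K_*$.*

*Proof.* We have $\Lambda_0=f(x_0)$ and $\Lambda_t\ge\inf f$. Summing Lemma 4.1 gives $\frac34\alpha^2\sum_t\mathbb E\|\nabla g(x_t)\|^2\le\alpha\Delta$. The series of squared gradient norms is therefore finite almost surely. For Algorithm 1 we have $N=2$, so $W\le40K_*/3$. ∎

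### 4.2 Optimality Among Table Methods

**Lemma 4.3.** *Order the indices so that $L_1\ge\dots\ge L_n$, and let $I=\{j\ge2:p_j\le1/2\}$. Every table method satisfies*
$$W\ge\frac N{5n}\Big(\sum_iL_i\Big)^{1/3}\Big(\sum_{j\in I}\frac{L_j^2}{b\,p_jq_j^2}\Big)^{1/3}.$$

The proof is in Appendix B.

**Theorem 4.4.**

1. *Every table method has $W\ge K_*/13$.*
2. *If $\max_iL_i\le\frac14\sum_iL_i$, then every table method with uniform refresh has $W\ge n^{2/3}\bar L/8$.*

*Proof.* The numbers $r_j=(bp_j+q_j)/N$ form a probability vector, and $bp_jq_j^2\le(Nr_j)^3$. Lemma 4.3 and (2) give
$$W\ge\frac1{5n}\Big(\sum_iL_i\Big)^{1/3}\Big(\sum_{j\in I}\sqrt{L_j}\Big)^{4/3}.$$
If $I$ carries at least half of $\sum_i\sqrt{L_i}$, this is at least $K_*/(5\cdot2^{4/3})\ge K_*/13$.

Otherwise, since at most two indices lie outside $I$, we have $\sum_i\sqrt{L_i}\le2(2\sum_iL_i)^{1/2}$, and so $K_*\le4\bar L$. The term $t=0$ for the instance $g_i(x)=L_ix^2/2$ shows that $W\ge2\bar L$. This proves the first part.

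For the second part, let $q$ be the common refresh probability. Then $N^3\ge b(nq)^2$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in I}\frac{L_j^2}{p_j}\ge\Big(\sum_{j\in I}L_j\Big)^2\ge\frac14\Big(\sum_iL_i\Big)^2.$$
Lemma 4.3 now gives $W\ge n^{2/3}\bar L/(5\cdot4^{1/3})\ge n^{2/3}\bar L/8$. ∎

### 4.3 Divergence Above the Threshold

Theorem 4.4 concerns a random iterate. It leaves open whether NU-SAGA with a larger stepsize still converges, or at least produces one good iterate. We now exclude both possibilities.

Let $A\ge1$ and $\beta>0$ be constants to be fixed later, and put $\varepsilon=\sqrt{A\beta}$. For the construction, suppose that
$$\ell_j\le4p_j\ \text{ for all }j,\qquad \ell S_3\ge4\beta^{-2}+32A.\tag{3}$$
In particular, $\ell\le4$.

**Leaders and partners.** Call $j$ *slow* if $p_j\le\beta\ell$. Any other index satisfies
$$\frac{\ell\,\ell_j^2}{p_j^3}=\frac{\ell_j}{p_j}\Big(\frac\ell{p_j}\Big)^2\frac{\ell_j}\ell\le\frac4{\beta^2}\,\frac{\ell_j}\ell.$$
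So the slow indices contribute at least $32A$ to $\ell S_3$.

For slow $j$, let $R_j$ be the power of two with $1\le p_jR_j<2$. Group the slow indices by $R_j$, and sort each group by decreasing $\ell_j$. The indices in odd positions are *leaders*. The first leader of a group is *lone*. Each other leader has its predecessor as its *partner*. In this construction, sums over $i$ run over the leaders.

The leaders carry at least half of $\sum\ell_j^2$ in each group, so $\ell\sum_i\ell_i^2R_i^3\ge16A$. Hence there is $\tau\in(0,1/4]$ such that the amplitudes $a_i=\tau\ell_iR_i$ satisfy
$$\sigma^2:=\sum_ia_i^2R_i=A/\ell.\tag{4}$$
Since $R_i\ge1/(\beta\ell)$ for each leader,
$$R_i\ge\frac1{4\varepsilon^2},\qquad\sigma^2\le\varepsilon^2R_i,\qquad a_i\le\varepsilon,\qquad\sum_{i\text{ lone}}a_i\le2\varepsilon.\tag{5}$$
The last bound follows from the Cauchy–Schwarz inequality, because the $R_i$ of the lone leaders are distinct powers of two.

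**The functions.** The variables are a clock $s$ and one coordinate $v_i$ for each leader. Fix a smooth 4-periodic function $\psi\ge0$ that vanishes outside $(0,\frac1{10})+4\mathbb Z$, with $|\psi'|\le1$ and $\psi_0:=\int_0^4\psi>0$. For constants $M$ and $\omega$, and with $D_i=a_iR_i$, define
$$h_i(v)=\omega\ell D_i\int_0^v\psi(u/D_i)\,du-Ma_iv,$$
$$F=-s+\sum_ih_i(v_i),\qquad\varphi_i=D_i\sin\frac{s+v_i}{R_i}.$$
Each $h_i$ is a staircase with narrow risers and long treads that slope gently downward. Set
$$f_j=\frac{\ell_j}\ell F+\begin{cases}-\varphi_j&\text{if }j\text{ is a leader},\\ +\varphi_i&\text{if }j\text{ is the partner of }i,\\ 0&\text{otherwise.}\end{cases}\tag{6}$$
The oscillations of a leader and its partner cancel in the sum, so $f=F-\sum_{i\text{ lone}}\varphi_i$. They do not cancel in the update (1).

**Lemma 4.5.** *There are universal constants $M>2$, $\omega\in(0,\frac1{100}]$ and $\varepsilon_0\in(0,\frac14]$ with the following property. If (3) holds and $\varepsilon\le\varepsilon_0$, then NU-SAGA on (6), started at the origin, satisfies almost surely*
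$$\liminf_{T\to\infty}\frac{v_{i,T}}T\ge2^{-17}a_i\quad\text{for every leader }i.$$

The proof is in Appendix C.

**Theorem 4.6.** *There is a universal constant $C$ such that the following holds for all $n$, $L_1,\dots,L_n$ and $p$. If $\alpha\ge C/K(p)$ and $\delta\in(0,1)$, then there is an instance with $C^\infty$ components and $d\le n+1$ on which, with probability at least $1-\delta$, NU-SAGA satisfies*
$$\|\nabla g(x_t)\|\ge1\ \text{ for all }t\ge0,\qquad g(x_t)\to+\infty.$$

*Proof.* Replacing $g_i(x)$ by $c^2g_i(x/c)$ and $x_0$ by $cx_0$ multiplies all iterates and gradients by $c$. So any positive deterministic lower bound on the gradient norms suffices. Take
$$A=\frac{2^{22}}{\omega\psi_0},\qquad\beta=\min\Big\{\frac{\varepsilon_0^2}A,\frac{\omega\psi_0}{8M}\Big\},\qquad C^3=4\beta^{-2}+32A.$$

*Case 1: $\ell_j>4p_j$ for some $j$.* Let $d=1$, $x_0=1$ and $f_j(x)=\kappa p_jx^2/2$ with $\kappa\in(3,4)$. Let the other components vanish. For each finite history of draws, $x_t$ is a polynomial in $\kappa$ that equals 1 at $\kappa=0$. Choose $\kappa$ outside the countably many roots, so that $x_t$ never vanishes.

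If $p_j=1$, then $x_t=(1-\kappa)^t$ and we are done. Otherwise, consider $z=x_t/y_{j,t}$. It moves to $1-\kappa+\kappa(1-p_j)/z$ if $j$ is drawn, and to $z-\kappa p_j$ if not. From $z\ge2$, one draw of $j$ makes $z$ negative. From $0<z<2$, a run of $\lceil1/p_j\rceil$ other draws does so. Thus $z$ becomes negative almost surely.

From then on, $z$ stays negative, $|x_t|$ never decreases, and $|x_t|$ at least doubles at each draw of $j$. Hence $|x_t|\to\infty$ and $\inf_t|x_t|>0$ almost surely. Some positive constant therefore bounds this infimum from below with probability at least $1-\delta$.

*Case 2: $\ell_j\le4p_j$ for all $j$.* Now (3) holds, and we use (6). By (5), we have $-\partial_sf\in[\frac12,\frac32]$ everywhere. So $\|\nabla f\|\ge\frac12$. The increments of $s_t$ are bounded, and the martingale strong law gives $\limsup s_T/T\le\frac32$.

Each $h_i$ differs by a bounded function from a linear function of slope
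$$\frac{\omega\psi_0\ell D_i}4-\frac{MD_i}{R_i}\ge\ell D_i\Big(\frac{\omega\psi_0}4-M\beta\Big)\ge\frac{\omega\psi_0\ell D_i}8.$$
By Lemma 4.5 and (4), almost surely,
$$\liminf_{T\to\infty}\frac{F(x_T)}T\ge-\frac32+2^{-20}\omega\psi_0\,\ell\sum_ia_i^2R_i=\frac52.$$
Hence $f(x_t)\to\infty$. Also, for all large $B$, the event $\inf_tF(x_t)>-B$ has probability at least $1-\delta$.

It remains to enforce Assumptions A. Fix a smooth $\chi$ with $0\le\chi'\le1$ that is the identity on $[-1,\infty)$ and constant on $(-\infty,-2]$. Replace $F$ in (6) by $B\chi(F/B)$. The sum is now lower bounded, and on the event above the trajectory is unchanged.

Since $\nabla F$ is bounded, the Hessian of $B\chi(F/B)$ has norm at most $\omega\ell+O(1/B)\le\ell/2$ for large $B$. Also, $\|\nabla^2\varphi_i\|\le2\tau\ell_i\le\ell_i/2$, and the partner $j$ of $i$ has $\ell_j\ge\ell_i$. So every $\nabla f_j$ is $\ell_j$-Lipschitz. ∎

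## 5 CASE STUDIES

For equal constants, $K_*=n^{2/3}L$ and the two parts of Theorem 4.4 have the same order. The choice of method matters when the constants differ.

### 5.1 Case Study I

Let $\sqrt n$ components have $L_i=1$, and let the others have $L_i=1/n$. The table gives the factor that multiplies $\Delta/\epsilon^2$ in the number of gradient evaluations needed for $\mathbb E\|\nabla g\|^2\le\epsilon^2$. The initial pass over the data is omitted.

| Method | Factor divided by $\bar L$ |
|---|---|
| NU-SAGA, uniform $p$, best stepsize | $\Theta(n^{5/6})$ |
| NU-SAGA, $p_i\propto L_i$, best stepsize | $\Theta(n^{5/6})$ |
| Any table method with uniform refresh | $\Omega(n^{2/3})$ |
| Guarantee for NESTT [3] | $O(n^{1/2})$ |
| Guarantee for PAGE with importance sampling [5] | $O(n^{1/2})$ |
| Algorithm 1 | $\Theta(n^{1/3})$ |

The first two rows follow from Theorem 4.2 and Lemma 4.3. The third and last rows use Theorem 4.4.

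### 5.2 Case Study II

Let four components have $L_i=1$, and let the others have $L_i=n^{-2}$. Algorithm 1 has $W=O(\bar L)$. Loopless SVRG has $W\ge n^{2/3}\bar L/8$ for every stepsize, batch size, sampling distribution and refresh probability. Thus the ability to refresh table entries at different rates is provably worth a factor of order $n^{2/3}$.

## 6 CONCLUSION

We showed that the stepsize limit of NU-SAGA lies between $1/(5K(p))$ and $C/K(p)$. We also showed that the best work constant of a table method lies between $K_*/13$ and $14K_*$, and that one sample per step with square-root probabilities achieves the upper bound. The constant $C$ produced by our proof is very large, so Theorem 4.6 identifies the order of the threshold and not its numerical value.

Our convergence guarantee is for minimization and does not cover the descent–ascent iteration implemented in [1]. The divergence result does transfer to that iteration on general max-min sums, by taking the components $g_i(\theta)-L_i\lambda^2/2$.

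## REFERENCES

[1] Q. Gao, D. Hajinezhad, Y. Zhang, Y. Kantaros, and M. M. Zavlanos. 2019. Reduced variance deep reinforcement learning with temporal logic specifications. In *ICCPS*.

[2] A. Defazio, F. Bach, and S. Lacoste-Julien. 2014. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NIPS*.

[3] D. Hajinezhad, M. Hong, T. Zhao, and Z. Wang. 2016. NESTT: A nonconvex primal-dual splitting method for distributed and stochastic optimization. In *NIPS*.

[4] S. Horváth and P. Richtárik. 2019. Nonconvex variance reduced optimization with arbitrary sampling. In *ICML*.

[5] A. Tyurin, L. Sun, K. Burlachenko, and P. Richtárik. 2022. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275.

[6] P. Reimann. 2002. Brownian motors: noisy transport far from equilibrium. *Physics Reports* 361.

[7] S. J. Reddi, S. Sra, B. Póczos, and A. Smola. 2016. Fast incremental method for nonconvex optimization. arXiv:1603.06159.

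[8] Z. Li and P. Richtárik. 2020. A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv:2006.07013.

[9] M. Morin and P. Giselsson. 2020. Sampling and update frequencies in proximal variance-reduced stochastic gradient methods. arXiv:2002.05545.

[10] C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*.

[11] Z. Li, H. Bao, X. Zhang, and P. Richtárik. 2021. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*.

[12] Y. Peng, Z. Tang, and W. Jia. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[13] T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams. 2015. Variance reduced stochastic gradient descent with neighbors. In *NIPS*.

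[14] D. Kovalev, S. Horváth, and P. Richtárik. 2020. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*.

## A PROOF OF LEMMA 4.1

Write $d_j=x_t-y_{j,t}$, $G=\|\nabla f(x_t)\|^2$ and $V=\sum_j\ell_j^2\|d_j\|^2/p_j$. Bounding the variance of the correction by its second moment gives $\mathbb E_t\|H_t\|^2\le G+V$.

The next value of $d_j$ is $d_j^+=\mathbf 1\{i_t\ne j\}d_j-H_t$. Hence
$$\mathbb E_t\|d_j^+\|^2=(1-p_j)\|d_j\|^2-2\langle d_j,\nabla f(x_t)\rangle+2\langle d_j,\mathbb E_t[\mathbf 1\{i_t=j\}H_t]\rangle+\mathbb E_t\|H_t\|^2.$$
The third term arises because one sample serves both the step and the table. It is controlled by $\|\mathbb E_t[\mathbf 1\{i_t=j\}H_t]\|^2\le p_j\mathbb E_t\|H_t\|^2$. Applying $2|\langle d_j,z\rangle|\le\frac{p_j}4\|d_j\|^2+\frac4{p_j}\|z\|^2$ to both inner products, we obtain
$$\mathbb E_t\|d_j^+\|^2\le\Big(1-\frac{p_j}2\Big)\|d_j\|^2+\frac{4G}{p_j}+5(G+V).$$
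Smoothness gives $\mathbb E_tf(x_{t+1})\le f(x_t)-G+\frac\ell2(G+V)$. Therefore
$$\mathbb E_t\Lambda_{t+1}-\Lambda_t\le-\Big(1-\frac\ell2-8\ell S_3-10\ell S_2\Big)G-\ell\Big(\frac12-10S_2\Big)V.$$
By assumption, $\ell S_3\le1/125$. Since $S_3\ge S_1\ge\ell^2$, we have $\ell\le1/5$. Hölder's inequality gives
$$S_2\le S_3^{2/3}\Big(\sum_j\ell_j^2\Big)^{1/3}\le(\ell S_3)^{2/3}\le\frac1{25}.$$
So the first bracket is at least $3/4$ and the second is positive. ∎

## B PROOF OF LEMMA 4.3

Use the variables $x=(s,v_2,\dots,v_n)$. Let $h=\ell/2$ and $0<\mu<\min\{1,h\}$. Define
$$f_j=\frac{\ell_j}{2\ell}\big(\mu s^2+h\|v\|^2\big)+\frac s3\big(\ell_jv_j-\ell_{j+1}v_{j+1}\big),$$
omitting the terms with $v_1$ and $v_{n+1}$. The Hessian of $f_j$ has norm at most $(\frac12+\frac{\sqrt2}3)\ell_j\le\ell_j$. The sum is $f=\frac12(\mu s^2+h\|v\|^2)$. Start at $x_0=(1,0)$, so that $\alpha\Delta=\mu/2$.

By unbiasedness, $\mathbb Ex_t=((1-\mu)^t,0)$. Since $J_t$ is independent of the past, $\mathbb Ey_{j,t}=\mathbb Ex_t+(e_{j,t},0)$, where
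$$e_{j,0}=0,\qquad e_{j,t+1}=(1-q_j)e_{j,t}+\mu(1-\mu)^t.$$
Thus $e_{j,t}\ge\mu(1-\mu)^t\big(1-(1-q_j)^t\big)/q_j\ge0$, and
$$\sum_te_{j,t}^2\ge\frac{\mu^2}{q_j^2}\Big(\frac1{2\mu}-\frac2{q_j}\Big).\tag{7}$$

We bound the variance of $v_{j,T}$ from below by that of its Hájek projection. Let $\Xi_t$ be the whole draw at step $t$, and put $Y_{j,t}=\mathbb E[v_{j,t+1}\mid\Xi_t]$. The update is linear in the current state, which is independent of $\Xi_t$. So $Y_{j,t}$ is obtained by applying (1) to the mean state. Up to an additive constant, it is the average of $b$ independent copies of
$$\frac{\ell_j}3\Big(\frac{e_{j,t}}{p_j}\mathbf 1\{i=j\}-\frac{e_{j-1,t}}{p_{j-1}}\mathbf 1\{i=j-1\}\Big),\qquad i\sim p.$$
The two indicators are negatively correlated and enter with opposite signs. Therefore
$$\operatorname{Var}Y_{j,t}\ge\frac{(1-p_j)\,\ell_j^2\,e_{j,t}^2}{9bp_j}.\tag{8}$$

For $t<T$, we have $\mathbb E[v_{j,T}\mid\Xi_t]=(1-h)^{T-1-t}Y_{j,t}$. These projections are centered and independent, so Bessel's inequality gives
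$$\mathbb Ev_{j,T}^2\ge\sum_{t<T}(1-h)^{2(T-1-t)}\operatorname{Var}Y_{j,t}.$$
Now use $\sum_{k\ge0}(1-h)^{2k}\ge1/(2h)$ and $\sum_T\mathbb E(\mu s_T)^2\ge\mu/2$ to get
$$\sum_T\mathbb E\|\nabla f(x_T)\|^2\ge\frac\mu2+\frac h2\sum_{j\ge2}\sum_t\operatorname{Var}Y_{j,t}.$$
Insert (7) and (8), divide by $\alpha^2\Delta=\alpha\mu/2$, and let $\mu\to0$. We obtain
$$\frac WN\ge\frac{1+\alpha^3Z^3}\alpha\ge Z,\qquad\text{where }Z^3=\frac{\sum_iL_i}{72n^3}\sum_{j\in I}\frac{L_j^2}{bp_jq_j^2}.$$
Since $72^{1/3}<5$, the lemma follows. ∎

## C PROOF OF LEMMA 4.5

Fix a leader and drop its index from $a,R,D,v$. Its *team* consists of the leader and its partner, if any. A team member is drawn with probability at most $4/R$ per step. We write $C_M$ for constants that depend only on $M$. All statements about limits hold almost surely.

For a sequence $U_t$, put $\langle U\rangle=\limsup_T\frac1T\sum_{t<T}U_t$. If $U_t$ is bounded and determined by the draws up to step $t$, then the averages of $U_t-\mathbb E_tU_t$ tend to zero by the martingale strong law. Consequently, for bounded sequences determined by the draws before step $t$,
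$$\mathbb E_tQ_{t+1}\le Q_t-U_t+U'_t\ \text{ for all }t\quad\Longrightarrow\quad\langle U\rangle\le\langle U'\rangle.\tag{9}$$
The functions (6) have bounded gradients, so all increments of the iterates are bounded.

Put $z_t=v_t/D$, $\theta_t=(s_t+v_t)/R$ and $w_t=\omega\ell\psi(z_t)$. Let $w_{j,t}$ be the corresponding value at the table point $y_{j,t}$, and let $\pi_j=\ell_j/\ell$. The update of $z_t$ reads
$$\eta_t:=z_{t+1}-z_t=u_t+X_t-w_t+\zeta_t.\tag{10}$$
The terms are as follows.

- The drift $u_t\in[(M-2)/R,(M+2)/R]$ collects the slope of the tread and the stored gradients of $\pm\varphi$.
- The jump $X_t$ is the correction due to $\pm\varphi$. It vanishes unless a team member is drawn, and $|X_t|\le2$. If the leader $i$ is drawn at step $t$ and was last drawn at step $t'$, then $X_t=(\cos\theta_t-\cos\theta_{t'})/(p_iR)$.
- The noise due to the risers is $\zeta_t=w_t-\sum_j\pi_jw_{j,t}-\frac{\pi_{i_t}}{p_{i_t}}(w_t-w_{i_t,t})$. It satisfies $\mathbb E_t\zeta_t=0$.

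Since $\psi\le\frac1{10}$, $\ell\le4$, $\pi_j/p_j\le4/\ell$ and $\omega\le\frac1{100}$, we have $0\le w_t\le0.01$ and $|\zeta_t|\le0.01$. By unbiasedness,
$$\mathbb E_t\eta_t=m_t-w_t,\qquad|m_t|\le(M+1)/R.\tag{11}$$

**Step 1: The risers generate little noise.** We have $\mathbb E_tw_{j,t+1}^2=w_{j,t}^2-p_jw_{j,t}^2+p_jw_t^2$. So (9) gives $\langle w_j^2\rangle\le\langle w^2\rangle$. Moreover,
$$\mathbb E_t\zeta_t^2\le\sum_j\frac{\pi_j^2}{p_j}(w_t-w_{j,t})^2\le\frac4\ell\sum_j\pi_j(w_t^2+w_{j,t}^2).$$
Hence $\langle\zeta^2\rangle\le8\langle w^2\rangle/\ell$.

Let $e_t\in[-2,2]$ be $z_t$ minus a nearest multiple of 4. Then $e_{t+1}^2\le(e_t+\eta_t)^2$. Whenever $w_t>0$, we have $\psi(z_t)\le e_t$, so $e_tw_t\ge w_t^2/(\omega\ell)$. By (10),
$$\mathbb E_t\eta_t^2\le C_M/R+4w_t^2+4\mathbb E_t\zeta_t^2.$$
Applying (9) to $Q_t=e_t^2/2$ and using (11) yields
$$\frac{\langle w^2\rangle}{\omega\ell}\le\frac{C_M}R+2\langle w^2\rangle+2\langle\zeta^2\rangle\le\frac{C_M}R+\frac{24}\ell\langle w^2\rangle.$$
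Since $\omega\le\frac1{100}$, we get $\langle w^2\rangle\le C_M\omega\ell/R$. Therefore
$$\langle\zeta^2\rangle\le C_M\omega/R,\qquad\langle\eta^2\rangle\le C_M/R.\tag{12}$$

**Step 2: Counting stairs.** Let $Z_0=0$. If $|Z_t+\zeta_t|>0.01$, call step $t$ an *alarm* and set $Z_{t+1}=0$. Otherwise set $Z_{t+1}=Z_t+\zeta_t$. Over consecutive steps without an alarm, the sum of the $\zeta_t$ is at most $0.02$ in absolute value. Also,
$$Z_{t+1}^2\le(Z_t+\zeta_t)^2-10^{-4}\,\mathbf 1\{\text{alarm at }t\}.$$
By (9) and (12), alarms have upper frequency at most $C_M\omega/R$.

Call a step *active* if it is an alarm or draws a team member. We claim that if $z_{t'}\ge4k+0.2$ for an integer $k$, and the steps $t',\dots,t-1$ are inactive, then
$$z_t\ge\min\{4k+0.18+(M-2)(t-t')/R,\ \ 4k+3.9\}.\tag{13}$$
We argue by induction on $t$, so that $z_{t'},\dots,z_{t-1}$ all exceed $4k+0.1$. If they are all below $4k+4$, then $w$ vanishes at these steps and (10) gives the first bound. Otherwise, start from the last of them that is at least $4k+4$. From there on, only that step can have $w\ne0$, so $z_t\ge4k+3.97$. This proves (13).

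Let $t_1<t_2<\cdots$ be the active steps. Let $k_r$ be the largest integer with $z_{t_r}\ge4k_r-0.1$. Call step $t$ a *leap* if $X_t\ge1/2$. Call the gap after $t_r$ *short* if it contains fewer than $4R/(M-2)$ inactive steps.

By (10), $z_{t_r+1}\ge4k_r-0.12+X_{t_r}$. So (13) applies from $t'=t_r+1$ with $k=k_r-1$, and with $k=k_r$ if $t_r$ is a leap. It gives $k_{r+1}\ge k$ in all cases, and $k_{r+1}\ge k+1$ if the gap is not short. Thus
$$k_{r+1}-k_r\ge\mathbf 1\{t_r\text{ is a leap}\}-\mathbf 1\{\text{the gap after }t_r\text{ is short}\},$$
and $z_t\ge4(k_r-1)$ throughout the gap.

A short gap either has an alarm at one end or joins two team draws at distance at most $4R/(M-2)+1$. The draws are i.i.d., so gaps of the second kind have upper frequency at most $(4/R)^2(4R/(M-2)+1)$. Let $\nu\ge0$ be the lower frequency of leaps. Using $1/R\le4\varepsilon^2$, we conclude that
$$\liminf_T\frac{z_T}T\ge4\Big(\nu-\frac\gamma R\Big),\qquad\gamma:=\frac{64}{M-2}+C_M\omega+64\varepsilon^2.\tag{14}$$
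Choose $M$, then $\omega$, then $\varepsilon_0$, so that $\gamma\le2^{-19}$. In particular, $\liminf z_T/T\ge-4/R$. By (11), $z_T=\sum_{t<T}(m_t-w_t)+o(T)$, and so
$$\langle w\rangle\le(M+5)/R.\tag{15}$$

**Step 3: The phase advances steadily.** Write
$$R(\theta_{t+1}-\theta_t)=(s_{t+1}-s_t)+D\eta_t=1+\rho_t+\xi_t,$$
where $\rho_t$ is determined before step $t$ and $\mathbb E_t\xi_t=0$. By (5) and (11), $|\rho_t|\le2\varepsilon+D(|m_t|+w_t)$. Since $D\le\varepsilon R$, (15) gives $\langle|\rho|\rangle\le C_M\varepsilon$.

Because $\partial_sF$ is constant, only the oscillations create noise in $s$. A member $j$ of the team of a leader $i$ contributes at most $(2a_i)^2/p_j\le4a_i^2R_i$ to the conditional variance of $s_{t+1}$. The total is at most $8\sigma^2\le8\varepsilon^2R$. Together with (12), this gives $\langle\xi^2\rangle\le C_M\varepsilon^2R$.

Divide time into blocks of $11R$ steps. In a block starting at $t_0$, put $\hat\theta_t=\theta_{t_0}+(t-t_0)/R$. Call the block *regular* if $|\theta_t-\hat\theta_t|\le1/2$ throughout it. By Markov's inequality and the martingale maximal inequality, the conditional probability that the block is irregular is at most
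$$\frac4R\,\mathbb E_{t_0}\sum_{t\in\text{block}}|\rho_t|+\frac{16}{R^2}\,\mathbb E_{t_0}\sum_{t\in\text{block}}\xi_t^2.$$
The martingale strong law, applied to the sequence of blocks, shows that the upper proportion of irregular blocks is at most
$$44\langle|\rho|\rangle+176\langle\xi^2\rangle/R\le C_M\varepsilon.$$

**Step 4: Leaps are frequent.** In a block starting at $t_0$, let $\Theta$ be the smallest odd multiple of $\pi$ with $\Theta-\frac12\ge\theta_{t_0}$. Define
$$I_1=\{t:\hat\theta_t-\Theta\in[-\tfrac12,\tfrac12)\},\qquad I_2=\{t:\hat\theta_t-\Theta-\pi\in[-\tfrac12,\tfrac12)\}.$$
These intervals are determined before step $t_0$. Each has $R$ steps, and at most $3R$ steps lie between them. Both lie in the block, because $3\pi+1<11$.

Let $E$ be the event that the leader is drawn in $I_1$ and that its first draw after $I_1$ falls in $I_2$. Since $1\le p_iR<2$ and $R\ge4$, its conditional probability is at least
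$$(1-e^{-1})^2(1-2/R)^{3R}\ge(1-e^{-1})^2\,4^{-6}\ge2^{-14}.$$
So $E$ occurs in a lower proportion of at least $2^{-14}$ of the blocks.

If $E$ occurs in a regular block, then the leader has consecutive draws $t'\in I_1$ and $t\in I_2$ with
$$\cos\theta_t-\cos\theta_{t'}\ge2\cos1>1.$$
Then $X_t>1/2$, so $t$ is a leap. After decreasing $\varepsilon_0$ if necessary,
$$\nu\ge\frac{2^{-14}-C_M\varepsilon}{11R}\ge\frac{2^{-18}}R.$$
Now (14) gives $\liminf z_T/T\ge2^{-17}/R$. Multiplying by $D=aR$ completes the proof. ∎
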